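# Memory, Hash Granularity, and Minimum Coverage in cSamp-T: Thresholds, Algorithms, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The cSamp-T framework of Sekar, Gupta, Reiter and Zhang assigns hash ranges of width δ to routers that see only local information. Its guarantee for the minimum coverage over $M$ origin-destination pairs requires multiplying every router's memory by a logarithmic factor. We determine how far this guarantee can be improved. On general networks with arbitrary routes, one binomial tail governs the answer, and our algorithm and lower bound meet unless NP ⊆ BPP. Suppose that the optimum is at least $\theta^*$, and that each router receives γ times its memory plus one extra hash range. If $\delta\ln M\to\lambda>0$, the best coverage that can be guaranteed in polynomial time is asymptotically the least θ with $\mathrm{KL}(\theta\,\|\,1-e^{-\gamma\theta^*})\le\lambda$. If δ is fixed, reaching a positive multiple θ of δ takes augmentation $(1\pm o(1))\,\delta\ln M/(\theta^*(1-\theta+\delta))$, where $\theta^*$ is also a positive multiple of δ. Most of the difficulty remains on trees. There, augmentation $O(\ln M/\ln\ln M)$ suffices to reach the optimum. Yet for every fixed δ and ε > 0, augmentation $(\ln M)^{1-\varepsilon}$ does not suffice to guarantee any positive coverage unless P = NP.

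## 1. INTRODUCTION

Coordinated sampling lets the routers of a network share the work of logging flows. In cSamp [21], each router knows the origin-destination (OD) pair of every packet, and a linear program gives the best division of work. Sekar, Gupta, Reiter and Zhang [20] designed cSamp-T for routers that lack this knowledge. The resulting optimization problems are NP-hard.

For the total number of flows logged, they obtain a constant-factor approximation. The smallest coverage of any OD-pair is harder to handle, and their guarantee for it needs logarithmically more memory at every router. This leaves open whether a better algorithm could remove that overhead.

We show that on general networks the answer is decided by the width δ of the hash ranges, which [20] treats as an implementation parameter. Imagine placing hash ranges independently at random, and count the expected number of ranges by which the paths miss their target. If this number is below 1, a deterministic algorithm meets the target with one extra range per router. If it is a positive power of the number of paths, then meeting the target is hard, in the parameter range of Theorem 2. Together, these statements give the asymptotic trade-off between memory, granularity and coverage. We also show that the extra range cannot simply be dropped.

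These hard instances use arbitrary routes, so one might hope that simple topologies avoid the overhead. We give a second construction on trees, where routes are unique. For fixed δ, it rules out augmentation $(\ln M)^{1-\varepsilon}$ unless P = NP. Unless NP ⊆ DTIME($n^{O(\ln\ln n)}$), it comes within an $O(\ln\ln M)$ factor of an algorithm that we give for trees. The same construction shows nearly logarithmic hardness for Min Max Multicut on trees. The best earlier hardness that we know for that problem is a factor of 2, on general graphs [13].

## 2. BACKGROUND AND MOTIVATION

### 2.1 Overview of cSamp-T

All routers hash flow identifiers with a common function. The hash space is cut into $d=1/\delta$ equal ranges, which we call *buckets*. A *SamplingSpec*, or *spec*, is a triple of consecutive routers on some path, and it belongs to the middle router. An *atom* is a pair consisting of a spec and a bucket. Assigning an atom tells the router to log all flows that cross that spec and hash to that bucket.

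The atom is therefore paid for on behalf of every path through the spec. A path gains nothing when two of its specs hold the same bucket.

### 2.2 What is known?

The logarithmic guarantee of [20] builds on the truncation method of Krause et al. [14]. The reduction in [20] rules out any positive approximation without augmentation when δ = 1. For smaller δ, it establishes only that exact optimization is hard.

Two extremes are familiar from other problems. With one bucket, the task resembles set cover, whose threshold is $\ln M$ [7, 8]. With far more than $\ln M$ buckets, concentration bounds for submodular functions [5] lead to the factor $1-1/e$. These results do not locate the transition between the extremes, and the lower bounds do not apply to trees.

### 2.3 Motivating question

*Given the hash granularity, how much memory does an efficient algorithm need to guarantee a specified coverage on every path?*

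## 3. PROBLEM STATEMENT

### 3.1 Problem Formulation

An instance consists of a network, $M$ OD-pairs with simple paths $P_i$ and traffic $T_i>0$, router budgets $L_j\ge0$, and the integer $d$. Running times are polynomial in $d$ and the size of the instance.

A spec $a$ carries traffic $t_a=\sum_{i:a\in P_i}T_i$, so each of its atoms costs $c_a=t_a/d$. An *assignment* chooses a set $H_a\subseteq[d]$ for every spec. We write

$$X_i=\Big|\bigcup_{a\in P_i}H_a\Big|,\qquad f_{min}=\min_i \frac{X_i}{d},\qquad Load_j=\sum_{a\text{ at router }j}c_a|H_a|.$$

**Resource augmentation:** For γ ≥ 1, an assignment is *γ-feasible* if $Load_j\le\gamma L_j$ for all $j$. We let OPT be the largest $f_{min}$ of a 1-feasible assignment. Thus our benchmark is the best cSamp-T solution.

An atom at router $j$ is *affordable* if it costs at most $L_j$. An assignment is *γ⁺-feasible* if each load exceeds $\gamma L_j$ by at most the cost of one affordable atom of that router. Such an assignment is always $(\gamma+1)$-feasible. If affordable atoms cost at most $\varepsilon L_j$, it is $(\gamma+\varepsilon)$-feasible.

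**A relaxation:** If $\mathrm{OPT}\ge k/d$, then $y_a=|H_a|$ satisfies the following linear program, LP($k$):

$$\forall i,\ \sum_{a\in P_i}y_a\ge k;\qquad \forall j,\ \sum_{a\text{ at }j}c_ay_a\le L_j;\qquad y\ge0,$$

with $y_a=0$ whenever the atoms of $a$ are unaffordable.

EXAMPLE: Let $d=2$. Take three specs at different routers, each able to pay for one atom, and one path through each pair of specs. LP(2) is feasible. However, two of the specs must choose the same bucket, so $\mathrm{OPT}=1/2$.

### 3.2 Exact Budgets are Hard

Fine hash ranges alone do not remove the need for the extra atom. Appendix A.2 proves the following.

**PROPOSITION 3.1.** *It is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=0$, even when $\delta\le M^{-1/4}$.*

## 4. THRESHOLDS AND ALGORITHMS

### 4.1 Expected shortfall

**Definition:** For $1\le m\le d$ and $x\ge0$, let

$$Q_{d,m}(x)=\mathbb E\big(m-\mathrm{Bin}(d,1-e^{-x})\big)_+ .$$

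This is the expected amount by which a path falls short of $m$ buckets when each bucket is missed independently with probability $e^{-x}$.

### 4.2 Application to cSamp-T

For a vector $z$ of atom probabilities, let $\Psi(z)=\sum_i\mathbb E(m-X_i)_+$, where atoms are assigned independently according to $z$. Up to sign and a constant, this is the expectation of the truncated objective used in [14, 20]. Figure 1 applies pipage rounding [1, 3] to it.

```
ROUNDSHORTFALL(k, m, γ)
1  solve LP(k); set z(a,h) ← min(1, γ·y_a/d) for every atom (a,h)
2  while some router has two fractional atoms do
3      shift cost between them, keeping the load fixed, until one is
       integral; of the two directions, take the one with smaller Ψ
4  round all remaining fractional atoms up
```
*Figure 1: Rounding with one extra atom per router*

**THEOREM 1.** *Let $1\le k,m\le d$. If $\mathrm{OPT}\ge k/d$ and $M\cdot Q_{d,m}(\gamma k/d)<1$, then Figure 1 finds a γ⁺-feasible assignment with $f_{min}\ge m/d$ in deterministic polynomial time.*

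The hypothesis is essentially a union bound. Our main lower bound shows that it cannot be substantially weakened.

**THEOREM 2.** *Let $d,k,m,M$ and $\gamma\ge1$ be polynomial-time computable functions of $n$. Suppose that $1\le k,m\le d\le n$, that $\gamma k=O(\ln n)$, that $M\le n^{O(1)}$, and that*

$$M\cdot Q_{d,m}(\gamma k/d)\ge n^6 .$$

*Consider instances on general networks with $M$ OD-pairs, $d$ buckets and $\mathrm{OPT}\ge k/d$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm finds a γ⁺-feasible assignment with $f_{min}\ge m/d$ on all such instances.*

We may take $M$ to be any fixed power of $n$. The factor $n^6$ separating the two theorems is then an arbitrarily small power of $M$. The proofs are in Appendices B.1 and A.3.

The main issue in Theorem 2 is that an algorithm may arrange buckets in any correlated way. The reduction makes a path meet the assigned specs at random. Lemma A.1 then shows that every arrangement has at least the shortfall of the binomial.

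### 4.3 The trade-off curves

Let $\mathrm{KL}(\theta\|p)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}{1-p}$, and define

$$\Phi(x,\lambda)=\min\{\theta\ge0:\ \mathrm{KL}(\theta\,\|\,1-e^{-x})\le\lambda\}.$$

Appendix B.2 derives two corollaries for general networks.

**COROLLARY 4.1 (fine ranges).** *Fix $\theta^*\in(0,1]$, $\gamma\ge1$ and $\lambda>0$. Consider instances with $\mathrm{OPT}\ge\theta^*$, $M\to\infty$ and $\delta\ln M\to\lambda$. A γ⁺-feasible assignment with*

$$f_{min}\ge\Phi(\gamma\theta^*,\lambda)-o(1)$$

*can be found in polynomial time. Unless NP ⊆ BPP, no polynomial-time algorithm guarantees $\Phi(\gamma\theta^*,\lambda)+\varepsilon$ for any fixed $\varepsilon>0$. If $\gamma\theta^*<\lambda$, none guarantees even $f_{min}>0$.*

**COROLLARY 4.2 (fixed ranges).** *Fix δ, fix multiples $\theta^*,\theta\in(0,1]$ of δ, and fix $0<\varepsilon<1$. Put*

$$\gamma^*=\frac{\delta\ln M}{\theta^*(1-\theta+\delta)}.$$

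*For large $M$ and $\mathrm{OPT}\ge\theta^*$, a $(1+\varepsilon)\gamma^*$-feasible assignment with $f_{min}\ge\theta$ can be found in polynomial time. Unless NP ⊆ BPP, this is impossible with $(1-\varepsilon)\gamma^*$.*

## 5. TREE NETWORKS

Hitting a family of paths in a tree has a 2-approximation when there is one global budget [10]. Separate budgets at the routers change the problem substantially.

### 5.1 Stacking hash ranges

Along a descending path in a rooted tree, each spec can begin its range where the preceding spec ended. This avoids wasteful overlap, so only the rounding of LP($k$) remains. We round up toward large subtrees and down elsewhere. Appendix B.3 gives the details.

**THEOREM 3.** *On a tree with $\mathrm{OPT}\ge k/d>0$, a γ-feasible assignment with $f_{min}\ge k/d$ can be found in polynomial time, where*

$$\gamma=O\Big(1+\frac{\zeta}{\ln(2+\zeta)}\Big),\qquad \zeta=\frac{\ln(2M)}{k}.$$

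*In particular, augmentation $O(\ln M/\ln\ln M)$ attains OPT for every δ.*

### 5.2 Trees are still hard

**THEOREM 4.** *Fix δ. Consider distinguishing tree instances with $\mathrm{OPT}=1$ from tree instances in which every γ-feasible assignment has $f_{min}=0$.*

*(a) For every fixed $0<\varepsilon<1$, this is NP-hard with $\gamma=(\ln M)^{1-\varepsilon}$.*

*(b) There is an absolute constant $c>0$ such that, with $\gamma=c\,\delta\ln M/(\ln\ln M)^2$, it has no polynomial-time algorithm unless NP ⊆ DTIME($n^{O(\ln\ln n)}$).*

The construction, in Appendix A.4, gives each router slightly more children than its augmented memory can cover. Following uncovered children eliminates labels of a constraint system until only a short list survives.

It also applies to Min Max Multicut [4]. In that problem, one deletes edges to separate given pairs of vertices while minimizing the largest number of deleted edges at a vertex.

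**COROLLARY 5.1.** *For every fixed $\varepsilon>0$, Min Max Multicut on unweighted $N$-vertex trees is NP-hard to approximate within $(\ln N)^{1-\varepsilon}$.*

## 6. EVALUATION

**Setup:** We evaluate the formulas of §4.3. These are asymptotic worst-case values, not measurements. For scale, the largest experiment in [20] has $M=4900$ and $\delta=0.02$, so $\delta\ln M\approx0.17$.

| $\gamma\theta^*$ | λ → 0 | λ = 0.01 | λ = 0.17 | λ = 0.5 | λ = 1 |
|---|---|---|---|---|---|
| 1 | 0.63 | 0.56 | 0.34 | 0.15 | 0 |
| 2 | 0.86 | 0.81 | 0.63 | 0.44 | 0.24 |
| 4 | 0.98 | 0.96 | 0.86 | 0.73 | 0.58 |

*Table 1: The threshold $\Phi(\gamma\theta^*,\lambda)$*

**Effect of granularity:** As λ tends to 0, the threshold tends to $1-e^{-\gamma\theta^*}$. The approach is slow. With $\gamma\theta^*=1$ and λ = 0.17, little more than half of the limiting value is available.

**Effect of the target:** With δ = 0.02, matching an optimum of 1/2 takes asymptotic augmentation $(\ln M)/13$. Matching an optimum of 1 takes $\ln M$ for every fixed δ.

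## 7. DISCUSSION

**Scope of the lower bounds:** Like the reduction in [20], ours use some routers with zero budget. The routes in Theorem 2 need not be shortest paths, and its reduction is randomized. Theorem 4 has a deterministic reduction and applies to shortest-path routing.

**Remaining gaps:** We do not determine the exact curve for shortest-path routing. On trees with fixed δ, a factor $O(\ln\ln M)$ remains between Theorems 3 and 4(b).

## 8. OTHER RELATED WORK

**Robust submodular maximization:** Torrico et al. [23] obtain logarithmic augmentation under structured constraints. Chekuri et al. [5] and Udwani [24] approach $1-1/e$ when the number of objectives is suitably limited. Our rounding combines known tools: pipage rounding [1, 3], concave estimators [12], and one extra item per machine [15].

**Hardness of covering:** Theorem 2 uses the partition systems of Lund and Yannakakis [16] and Feige [8], together with Moshkovitz's notion of agreement soundness [17]. The closest earlier result involving many colors is the logarithmic threshold for the domatic number [9]. It requires every constraint to see all the colors, whereas we determine the threshold for each fraction of them.

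**Cuts with local budgets:** Charikar et al. [4] give an $O(\sqrt N)$ approximation for Min Max Multicut on general graphs. Kalhan et al. [13] rule out factors below 2 for its single-pair case. Theorem 3 uses the heavy-child idea of Sleator and Tarjan [22].

## 9. CONCLUSIONS

On general networks, the minimum coverage that cSamp-T can efficiently guarantee is governed by a binomial tail. For fixed hash granularity, logarithmic augmentation is necessary unless NP ⊆ BPP, and we identify its constant. Trees permit a smaller augmentation, but only slightly smaller. Finer ranges, together with one extra atom per router, allow constant augmentation to give a constant fraction of the optimum.

# APPENDIX

## A. HARDNESS

### A.1 Tools

**Label Cover:** An instance has a bipartite multigraph $(U,V,E)$, an alphabet Σ of size $q$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that can be satisfied. We use two known results.

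**(LC1)** For all constants $\kappa>0$ and $0<\eta<1$, it is NP-hard to distinguish value 1 from value at most $(\ln n)^{-\kappa}$. Here $n$ is the instance size, bounding $|U|,|V|,|E|$, and $q\le\exp((\ln n)^\eta)\le n$.

This follows from the PCP of [18], which has soundness $s$, alphabet size $\exp(\mathrm{poly}(1/s))$ and polynomial size. Take $s=(\ln n)^{-\alpha}$ for a small constant α, and repeat in parallel a large constant number $t$ of times. The soundness becomes at most $(4s)^{t/4}$ by [7, Corollary 1.3].

**(LC2)** For $w\ge2$, a 3-SAT formula of size $n$ reduces in time $n^{O(\ln w)}$ to Label Cover with $q=w^{O(1)}$. The value is 1 if the formula is satisfiable and less than $1/w^2$ otherwise [2, 19].

**Building paths:** To give a router $R$ a *main spec*, attach two new zero-budget routers $x,x'$ and use $(x,R,x')$. A list of main specs with distinct owners becomes a path by linking consecutive specs and adding a new zero-budget ingress and egress. Only the listed specs can log flows on this path.

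**Padding:** To add τ > 0 flows to any spec $(x,R,x')$, attach a pendant path $o,o'$ to $x$. Add an OD-pair with path $o,o',x,R,x'$ and traffic τ. Give $o$ budget 0 and $o'$ budget τ. Then $o'$ can cover the new pair completely, and no other existing spec gains traffic. Padding turns a tree into a tree.

All OD-pairs below, other than padding pairs, have unit traffic.

### A.2 Proof of Proposition 3.1

Take a 3-SAT formula with at most $n$ variables and at most $n$ clauses, where $n\ge3$. Set $d=n$ and $t=n^2$. For every literal ℓ and every $h\in[d]$, create a router $(\ell,h)$ with budget $t$ and two main specs. Its *wide* spec is padded to traffic $dt$, and its *narrow* spec to traffic $t$. The router can pay for all narrow atoms, or for one wide atom and nothing else.

Each clause gives a path through the wide specs of all routers of its literals. Each variable $x$ and pair $h,h'\in[d]$ gives a path through the narrow specs of $(x,h)$ and $(\bar x,h')$. Including padding, $M\le n+n^3+4n^2\le n^4$.

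Given a satisfying assignment, let $(\ell,h)$ take wide bucket $h$ if ℓ is true, and all narrow buckets otherwise. Every path is then fully covered.

Conversely, suppose that a 1-feasible assignment has $f_{min}>0$. Call a literal true if one of its routers holds a wide atom. Every clause has a true literal. Opposite literals cannot both be true, since some narrow path would then be uncovered. Hence the formula is satisfiable. ∎

### A.3 Proof of Theorem 2

We first show that no arrangement of buckets does better than the binomial. The first step of the proof is the known convex-order comparison for associated variables [6].

**LEMMA A.1.** *Let a family of subsets of $[d]$ have total size at most $A$. Select each subset independently with probability $1-e^{-\nu}$, and let $X$ be the size of the union of the selected subsets. Then $\mathbb E(m-X)_+\ge Q_{d,m}(\nu A/d)$.*

*Proof.* Put $\varphi(s)=(m-s)_+$, and let $I_h$ indicate that bucket $h$ is covered. Replace $I_1,\dots,I_d$, one at a time, by independent copies $I'_h$. At step $h$, let $S$ be the sum of the other $d-1$ current indicators. Then

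$$\varphi(S+I_h)=\varphi(S)+I_h\,\Delta(S),\qquad \Delta(s)=\varphi(s+1)-\varphi(s).$$

By convexity, Δ is nondecreasing. So $I_h$ and $\Delta(S)$ are nondecreasing functions of independent bits, and Harris's inequality [11] gives

$$\mathbb E[I_h\Delta(S)]\ge\mathbb E[I_h]\,\mathbb E[\Delta(S)]=\mathbb E[I'_h\Delta(S)].$$

Therefore $\mathbb E\varphi(X)\ge\mathbb E\varphi(\sum_hI'_h)$.

Write $\Pr[I'_h=0]=e^{-x_h}$, so that $\sum_hx_h\le\nu A$. Raising the $x_h$ until their sum is $\nu A$ cannot increase the expectation. Now move two values $x_g,x_h$ toward each other, keeping their sum fixed. The probability that $I'_g+I'_h=0$ is unchanged, and the probability that $I'_g+I'_h=2$ increases. Again the expectation cannot increase. After at most $d-1$ such moves, all values equal $\nu A/d$. ∎

We also need, for $s\ge0$,

$$Q_{d,m}(x+s/d)\ge e^{-s}\,Q_{d,m}(x).\tag{1}$$

To see this, give each trial an independent second chance that fails with probability $e^{-s/d}$. All the second chances fail with probability $e^{-s}$.

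**Construction:** Put $W=\gamma k$, $Q=Q_{d,m}(W/d)$ and $D=\lceil W\rceil+3$. Apply (LC1) with κ = 8. Since $D=O(\ln n)$, a NO instance has value at most $D^{-7}$ for large $n$. Identify Σ with $\mathbb Z_q$.

Create routers $R(u,r)$ for $u\in U$ and $r\in\mathbb Z_q$. For each *copy* $r\in\mathbb Z_q$, each $u\in U$ and each $\sigma\in\Sigma$, create a main spec $a(r,u,\sigma)$ owned by $R(u,r+\sigma)$. Each router thus owns one main spec from each copy and one with each label. There are $K\le n^3$ main specs.

Generate $M-K$ paths independently as follows.

1. Choose a uniform copy $r$, and choose $v\in V$ with probability proportional to its degree.
2. Choose independent uniform edges $e_s=(u_s,v)$ at $v$, for $s=1,\dots,D$.
3. Choose a uniform function $g:\Sigma\to[D]$.
4. Build a path through all specs $a(r,u_s,\sigma)$ with $g(\pi_{e_s}(\sigma))=s$.

These specs lie in one copy, so their owners are distinct. Pad every main spec to traffic $M$, which brings the number of OD-pairs to exactly $M$. Give every $R(u,r)$ budget $kM/d$, enough for $k$ atoms.

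**Completeness:** Suppose that the labels $\sigma_u,\sigma_v$ satisfy all edges. Give buckets $1,\dots,k$ to every spec $a(r,u,\sigma_u)$. Each router owns exactly one such spec. A generated path contains $a(r,u_s,\sigma_{u_s})$ for $s=g(\sigma_v)$. Hence $\mathrm{OPT}\ge k/d$.

**Soundness:** Suppose that the value is at most $D^{-7}$. Any γ⁺-feasible assignment has at most $W+1$ atoms at each $R(u,r)$. Fix an assignment to the main specs with this property, and consider one random path.

Let $A(r,u)$ count the atoms on the specs $a(r,u,\cdot)$. Let $Y(r,u)$ be the set of labels whose specs hold an atom. For every $u$ we have $\sum_rA(r,u)\le q(W+1)$. By Markov's inequality,

$$\sum_{s=1}^DA(r,u_s)\le D(W+2)\tag{2}$$

holds with probability at least $1/(W+2)\ge1/D$. When (2) holds, each list $Y(r,u_s)$ has size at most $D^2$.

Say that positions $s\ne s'$ *clash* if both lists have size at most $D^2$ and

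$$\pi_{e_s}(Y(r,u_s))\cap\pi_{e_{s'}}(Y(r,u_{s'}))\ne\emptyset .$$

For fixed $r$, let $p$ be the probability that two given positions clash. Label each $u$ by a random member of $Y(r,u)$. Label each $v$ by choosing a random edge $e'=(u',v)$ and projecting an independent random member of $Y(r,u')$. Use an arbitrary label whenever this is undefined. This labeling satisfies at least a $p/D^4$ fraction of the edges in expectation, so $p\le D^{-3}$.

Some pair of positions therefore clashes with probability at most $1/(2D)$. Hence, with probability at least $1/(2D)$, inequality (2) holds and the $D$ projected lists are pairwise disjoint. Condition on such an outcome of steps 1 and 2.

Each label β in a projected list belongs to a unique position $s(\beta)$. Let $B_\beta$ be the union of the buckets held by the specs $a(r,u_s,\sigma)$ with $s=s(\beta)$ and $\pi_{e_s}(\sigma)=\beta$. The path covers exactly the union of those $B_\beta$ for which $g(\beta)=s(\beta)$. These events are independent, and each has probability $1/D=1-e^{-\nu}$, where $\nu\le1/(D-1)$.

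By (2), the sets $B_\beta$ have total size at most $A=D(W+2)$. Since $D-1\ge W+2$, we get $\nu A\le W+3$. Lemma A.1 and (1) now show that the number $X$ of covered buckets satisfies

$$\Pr[X<m]\ge\frac{\mathbb E(m-X)_+}{m}\ge\frac{e^{-3}Q}{m}.$$

Removing the conditioning, a random path has fewer than $m$ covered buckets with probability at least $\rho=Q/(2e^3Dm)$.

Since $Q\le m\le n$ and $MQ\ge n^6$, we have $M\ge n^5$. For large $n$, it follows that

$$\rho(M-K)\ge \frac{n^5}{4e^3D}\ge2n^4 .$$

There are at most $2^{dK}\le2^{n^4}$ assignments to the main specs. The probability that any one with at most $W+1$ atoms per router covers $m$ buckets on all generated paths is thus at most $2^{n^4}e^{-2n^4}=o(1)$.

An algorithm as in Theorem 2, followed by a check of its output, would therefore decide (LC1) with bounded error. ∎

### A.4 Proofs of Theorem 4 and Corollary 5.1

Take a Label Cover instance and an integer $w\ge2$. By adding unused labels, we may assume $q>w$.

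**The elimination tree:** Each node carries a nonempty set $Y\subseteq\Sigma$, and the root carries Σ. A node with $|Y|\le w$ is a leaf. Otherwise, split $Y$ as evenly as possible into $w+1$ nonempty parts $Y_0,\dots,Y_w$. The node has $w+1$ children, and child $i$ carries $Y\setminus Y_i$.

Each part has size at least $|Y|/(2w+2)$, so the depth is $O(w\ln q)$. The number of nodes is

$$Z=\exp(O(w\ln w\ln q)).$$

**Construction:** Take one elimination tree for each vertex of $U\cup V$, and join all the roots to a hub. Consider an edge $e=(u,v)$, a leaf of $u$'s tree carrying $Y$, and a leaf of $v$'s tree carrying $Y'$. If

$$\pi_e(Y)\cap Y'=\emptyset,$$

create an OD-pair from the first leaf to the second.

At each internal node there is one main spec per child. It is directed toward the hub in the trees of $U$, and away from the hub in the trees of $V$. Pad all main specs to a common traffic $t$. Give internal nodes budget $t$, and give the hub and the leaves budget 0. The network is a tree, and $M=O((|U|+|V|+|E|)Z^2)$.

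**Completeness:** Take a labeling that satisfies all edges. Consider an internal node carrying $Y$ in the tree of a vertex labeled σ. If $\sigma\in Y$, assign all $d$ buckets to the spec of the child $i$ with $\sigma\in Y_i$. This costs $t$.

If a root-to-leaf path meets no assigned spec, then σ survives at every step, so its leaf contains σ. An OD-pair meeting no assigned spec would therefore have $\sigma_u\in Y$ and $\sigma_v\in Y'$. This contradicts $\pi_e(Y)\cap Y'=\emptyset$. Hence $\mathrm{OPT}=1$.

**Soundness:** Suppose that the value is less than $1/w^2$ and that $\gamma d\le w$. A γ-feasible assignment places at most $w$ atoms on the main specs of each node. Every internal node thus has a child whose main spec is empty.

Follow such children from every root to a leaf. This gives each Label Cover vertex a nonempty list of at most $w$ labels. If the lists $Y,Y'$ satisfied $\pi_e(Y)\cap Y'\ne\emptyset$ on every edge, random labels from the lists would satisfy at least a $1/w^2$ fraction of the edges in expectation. So the intersection is empty on some edge. The two corresponding leaves form an OD-pair with coverage 0.

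**Parameters for (a):** Use (LC1) with κ = 2 and $\eta=\varepsilon/4$, and put $w=\lfloor(\ln n)^{1-\varepsilon/2}\rfloor$. Then $Z=n^{o(1)}$ and $M\le n^2$. For large $n$, we have $d(\ln M)^{1-\varepsilon}\le w$, as required.

**Parameters for (b):** Use (LC2) with $w=\lceil\ln n/\ln\ln n\rceil$. Then $\ln Z=O(\ln n\ln\ln n)$, and the whole construction has size $n^{O(\ln\ln n)}$. Consequently $\ln M/(\ln\ln M)^2=O(w)$, and $\gamma d\le w$ for a sufficiently small absolute constant $c$. ∎

**Min Max Multicut:** Use the parameters of (a), omit the padding, and let $w+1$ copies of the construction share one hub. The pairs to be separated are the OD-pairs.

In the YES case, delete the edge from each internal node to its chosen child, if it has one. This is a multicut with at most 2 deleted edges at each vertex.

In the NO case, suppose that at most $w$ edges are deleted at each vertex. Some copy retains all its hub edges, and every internal node retains an edge to a child. The soundness argument then finds a pair that is still connected. The gap is at least $(w+1)/2$, which exceeds $(\ln N)^{1-\varepsilon}$ for large $n$. ∎

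## B. APPROXIMATION GUARANTEES

### B.1 Proof of Theorem 1

After line 1 of Figure 1, the fractional load at router $j$ is at most $\gamma L_j$, and only affordable atoms have positive value. Under independent rounding, path $i$ misses a given bucket with probability

$$\prod_{a\in P_i}\big(1-\min(1,\gamma y_a/d)\big)\le e^{-\gamma k/d}.$$

Different buckets are independent. Hence $\Psi(z)\le M\,Q_{d,m}(\gamma k/d)<1$.

The function $\min(X_i,m)$ is monotone and submodular in the set of assigned atoms. So Ψ is multilinear and nonincreasing, and its mixed second derivatives are nonnegative. For two atoms $e,f$ with costs $c_e,c_f$, the second derivative of Ψ in the direction $\mathbf 1_e/c_e-\mathbf 1_f/c_f$ is

$$-\frac{2}{c_ec_f}\,\partial_e\partial_f\Psi\le0 .$$

Thus one endpoint of the feasible segment has Ψ no larger than its current value. Line 3 preserves the loads and makes at least one more atom integral.

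Line 4 adds at most one affordable atom at each router and does not increase Ψ. At the end, Ψ is a nonnegative integer smaller than 1. It is therefore 0, and $X_i\ge m$ for every $i$.

There is at most one iteration per atom. Each $X_i$ is a sum of $d$ independent indicators, so Ψ can be computed exactly by dynamic programming. The quantities $c_ez_e$ keep a fixed common denominator, so all numbers have polynomial length. ∎

### B.2 Proofs of Corollaries 4.1 and 4.2

By definition, $Q_{d,m}(x)$ lies between $\Pr[\mathrm{Bin}(d,1-e^{-x})<m]$ and $m$ times this probability.

**Fine ranges:** Put $k=\lceil\theta^*d\rceil$ and $p=1-e^{-\gamma\theta^*}$. Fix $\theta\in[0,p)$, and put $m=\lfloor\theta d\rfloor+1$, so that $f_{min}\ge m/d$ exactly when $f_{min}>\theta$. The standard binomial tail estimate gives

$$M\,Q_{d,m}(\gamma k/d)=M^{\,1-\mathrm{KL}(\theta\|p)/\lambda+o(1)} .$$

The function $\mathrm{KL}(\theta\|p)$ decreases strictly from $\gamma\theta^*$ to 0 on $[0,p]$.

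If $\theta<\Phi(\gamma\theta^*,\lambda)$, the limiting exponent is negative, and Theorem 1 applies. If $\theta>\Phi(\gamma\theta^*,\lambda)$, or if θ = 0 and $\gamma\theta^*<\lambda$, it is positive. In these cases, take $M=n^b$ for a large constant $b$, and take $d=\lceil\ln M/\lambda\rceil$. All the hypotheses of Theorem 2 then hold. ∎

**Fixed ranges:** Put $k=\theta^*d$ and $m=\theta d$. For fixed $d$ and $x\to\infty$, we have $Q_{d,m}(x)=\Theta(e^{-(d-m+1)x})$. Therefore

$$M\,Q_{d,m}(\gamma\theta^*)=\Theta\big(M^{1-\gamma/\gamma^*}\big).$$

Apply Theorem 1 with $\gamma=(1+\varepsilon/2)\gamma^*$. The extra atom is absorbed because $\gamma^*\to\infty$. For the lower bound, apply Theorem 2 with $\gamma=(1-\varepsilon)\gamma^*$ and $M=n^b$, where $b\varepsilon>6$. ∎

### B.3 Proof of Theorem 3

Root the tree, and let $y$ solve LP($k$). Each path consists of ascending specs, at most one turning spec, and descending specs.

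Let the *weight* of a node be the number of path endpoints in its subtree, counted with multiplicity. Fix an integer $b\ge2$. A child is *heavy* if its weight exceeds $1/b$ times that of its parent. An ascending or descending spec is heavy if the child it uses is heavy, and is *light* otherwise. Each router has at most $2(b-1)$ heavy specs.

Put $r=\max(1,\log_b(2M))$. The ascending part of a path has at most $r$ light specs, because weights lie between 1 and $2M$ along it and change by a factor of at least $b$ at each light spec. The same holds for the descending part.

Let $\mu=3(1+r/k)$. Set $n_a=\lceil\mu y_a\rceil$ for heavy specs and $n_a=\lfloor\mu y_a\rfloor$ for all others. Only affordable atoms are rounded up. Giving each spec at most $n_a$ buckets therefore yields load at most $(\mu+2b-2)L_j$.

Identify the buckets with $\mathbb Z_d$. For a descending spec $a$, let $s_a$ be the sum of $n_{a'}$ over the descending specs above it on the path from the root. Assign $a$ the residues of $s_a+1,\dots,s_a+n_a$. Treat ascending specs in the same way, with their own offsets. Assign a turning spec the residues of $1,\dots,n_a$. Each of the three parts of a path then covers $\min(d,\sum n_a)$ buckets, where the sum is over that part.

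On every path, some part has $\sum y_a\ge k/3$. Rounding loses at most $r$ on this part, so

$$\sum n_a\ge\mu k/3-r=k .$$

Thus $f_{min}\ge k/d$, with augmentation $2b+1+3r/k$. Choosing $b=2+\lfloor\sqrt\zeta\rfloor$ gives the stated bound. To attain OPT, use the largest $k\le d$ for which LP($k$) is feasible. ∎
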